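# Nadir and Ideal Values: A Short Proof of the Reduction to $Q-1$ Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a multicriteria optimization problem with $Q\ge 2$ objectives whose efficient set is nonempty, compact and externally stable. A theorem of Ehrgott and Tenfelde-Podehl says that its Nadir values, its ideal values and its lexicographic optima are all found among those Pareto optimal solutions which remain Pareto optimal when a suitable objective is deleted. We give a short, self-contained proof. One auxiliary maximization problem yields the Nadir values and the ideal values alike, so that no separate existence results for the subproblems or for lexicographic optima are required. Examples show that neither compactness nor external stability of the efficient set can simply be omitted.

## 1 Introduction

Let $\mathcal X$ be a set and let $f=(f^1,\dots,f^Q):\mathcal X\to\mathbb R^Q$, where $Q\ge2$. Our subject is the range of the objective values over the Pareto set of

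$$\begin{array}{rl}\min & \big(f^1(x),\dots,f^Q(x)\big)\\ \text{subject to} & x\in\mathcal X.\end{array}\qquad (MOP)$$

Inequalities between vectors are meant componentwise. A solution $u$ *dominates* $x$ if $f(u)\le f(x)$ and $f(u)\ne f(x)$.

**Definition 1** *A solution $x\in\mathcal X$ is* Pareto optimal *if, for all $u\in\mathcal X$,*

$$f(u)\le f(x)\ \Longrightarrow\ f(u)=f(x).$$

*These solutions form the set $\mathcal X_{Par}$, and $Y_{eff}:=f(\mathcal X_{Par})$ is the* efficient set. *It is* externally stable *if for every $u\in\mathcal X$ there is $z\in\mathcal X_{Par}$ with $f(z)\le f(u)$.*

**Definition 2** *For $\mathcal X_{Par}\neq\emptyset$, the* Nadir values *and the* ideal values *are*

$$y^N_q:=\sup_{x\in\mathcal X_{Par}}f^q(x),\qquad y^I_q:=\inf_{x\in\mathcal X_{Par}}f^q(x),\qquad q=1,\dots,Q.$$

**Definition 3** *Let $\pi$ be a permutation of $\{1,\dots,Q\}$. A solution $x\in\mathcal X$ is* lexicographically optimal *for $\pi$ if, whenever $u\in\mathcal X$ and $f(u)\ne f(x)$, the first of the objectives $f^{\pi(1)},\dots,f^{\pi(Q)}$ in which $u$ and $x$ differ is smaller at $x$. We write $\mathcal X_{lex}$ for the set of solutions which are lexicographically optimal for some $\pi$.*

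Ehrgott and Tenfelde-Podehl [5, Theorem 3] showed that $y^N$, $y^I$ and $\mathcal X_{lex}$ can be recovered from the $Q$ problems obtained by deleting one objective. Their result is Theorem 1 below.

As in [5], we assume that $Y_{eff}$ is nonempty and externally stable. In [5] the set $\mathcal X_{Par}$ is also taken to be compact, in order that the extrema be attained. This presupposes continuous objectives, and we use only its consequence that $Y_{eff}$ is compact. If the assumption is read as mere attainment of the extrema, without continuity, our proof still gives the assertions about $y^N$ and $\mathcal X_{lex}$. The assertion about $y^I$ is false under that reading (Example 3).

## 2 Known Approaches to Nadir and Ideal Values

### 2.1 The Proof of Ehrgott and Tenfelde-Podehl

The proof in [5] treats $y^N$ and $y^I$ by different methods, and each rests on an existence statement of its own.

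For $y^N$ it argues by contradiction. A Pareto optimal solution which is dominated in a subproblem is compared with a dominating solution that is Pareto optimal both for the subproblem and for (MOP). This uses external stability of the *subproblem*, which is neither assumed nor derived there.

For $y^I$ it shows that each element of $\mathcal X_{lex}$ is lexicographically optimal for a subproblem. The argument distinguishes cases according to the longest initial segment that its objective vector shares with another one. The formula for $y^I$ then requires that lexicographic optima exist. This is contained in [5, Lemma 6], stated without proof, and is usually shown by $Q$ successive minimizations.

### 2.2 Related Work

The journal version of [5] is [6]. Later exact methods for Nadir values were given by Alves and Costa [1] for linear problems, and by Kirlik and Sayın [7] and Köksalan and Lokman [8] for discrete problems; see also Zheng and Wang [10]. It is well known in this line of work that $y^N_q$ is attained at a Pareto optimal solution of the problem without $f^q$. We claim no novelty for that fact or for its direct verification. Likewise, our treatment of $\mathcal X_{lex}$ is the textbook argument that lexicographic optima are Pareto optimal [4, Lemma 5.2], used twice. Our detailed comparison is with [5], as we have not checked the full texts of [1, 6, 7, 8, 10].

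The auxiliary problem used below has the constraints of the $\epsilon$-constraint method [3], but the free objective is *maximized*, and over the Pareto set. Optimizing over the solutions which are at least as good as a given one is a classical way to produce Pareto optimal solutions. See Benson [2], and the short proofs by Pourkarimi and Soleimani-damaneh [9, Theorems 3.1 and 3.2], where the sum of the objectives is minimized.

The simplification offered here is that one such problem serves for both $y^N$ and $y^I$. It replaces the two existence statements of Section 2.1 as well as the argument by contradiction.

## 3 A Short Proof for Any Number of Objectives

Section 3.1 contains the complete proof. The only outside fact it uses is that a continuous function attains its extrema on a nonempty compact set. Section 3.2 illustrates the construction and the role of the assumptions, and Section 4 concludes.

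### 3.1 Theoretical Results

Throughout this subsection $Y_{eff}$ is nonempty and externally stable.

**Definition 4** *Let $f^{-q}$ be the vector $f$ with the component $f^q$ deleted. The problem of minimizing $f^{-q}$ over $\mathcal X$ is called $(MOP(q))$, and its Pareto set is denoted by $\mathcal X^q$.*

**Notation 1** *With $\mathcal U:=\mathcal X^1\cup\dots\cup\mathcal X^Q$, we put*

$$Opt^{Q-1}:=\mathcal U\cap\mathcal X_{Par}.$$

In [5], an element of $\mathcal U$ is discarded when a retained element dominates it. This rule gives the same set. It never discards an element of $\mathcal U\cap\mathcal X_{Par}$. On the other hand, each $x\in\mathcal X^q\setminus\mathcal X_{Par}$ is dominated by some $z\in\mathcal X_{Par}$. Since $x\in\mathcal X^q$, we have $f^{-q}(z)=f^{-q}(x)$, so $z\in\mathcal X^q$ too. Thus $z$ is retained and $x$ is discarded.

**Lemma 1** *Let $x\in\mathcal X_{Par}$ and $q\in\{1,\dots,Q\}$. Every optimal solution $x^*$ of*

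$$\begin{array}{rl}\max & f^q(z)\\ \text{subject to} & f^{-q}(z)\le f^{-q}(x),\quad z\in\mathcal X_{Par}\end{array}\qquad (P(x,q))$$

*belongs to $\mathcal X^q$, and hence to $Opt^{Q-1}$.*

**Proof:**
Let $u\in\mathcal X$ satisfy $f^{-q}(u)\le f^{-q}(x^*)$. Choose $z\in\mathcal X_{Par}$ with $f(z)\le f(u)$. Then

$$f^{-q}(z)\le f^{-q}(u)\le f^{-q}(x^*)\le f^{-q}(x).\tag{1}$$

So $z$ is feasible for $(P(x,q))$, whence $f^q(z)\le f^q(x^*)$. Together with (1) this gives $f(z)\le f(x^*)$, and equality holds because $x^*\in\mathcal X_{Par}$. Now (1) forces $f^{-q}(u)=f^{-q}(x^*)$. □

**Theorem 1 (Ehrgott and Tenfelde-Podehl)** *Let $Q\ge2$ and let $Y_{eff}$ be nonempty, externally stable and compact. Then*

1. $y^N_q=\max\{f^q(x):x\in Opt^{Q-1}\}$ *for $q=1,\dots,Q$,*
2. $y^I_i=\min\{f^i(x):x\in Opt^{Q-1}\}$ *for $i=1,\dots,Q$,*
3. $\mathcal X_{lex}\subseteq Opt^{Q-1}$.

*Without compactness, statement 3 still holds, and statement 1 holds for each $q$ for which $y^N_q$ is attained on $\mathcal X_{Par}$.*

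**Proof:**
Since $Opt^{Q-1}\subseteq\mathcal X_{Par}$, for statements 1 and 2 it suffices to find an element of $Opt^{Q-1}$ attaining the value in question.

1. Take $x\in\mathcal X_{Par}$ with $f^q(x)=y^N_q$. Then $x$ itself solves $(P(x,q))$, so $x\in Opt^{Q-1}$ by Lemma 1.

2. Take $x\in\mathcal X_{Par}$ with $f^i(x)=y^I_i$, and any $q\ne i$. The set $\{y\in Y_{eff}:y_j\le f^j(x)\text{ for all }j\ne q\}$ is compact and contains $f(x)$, so $(P(x,q))$ has an optimal solution $x^*$. Then $x^*\in Opt^{Q-1}$ by Lemma 1, and $y^I_i\le f^i(x^*)\le f^i(x)=y^I_i$.

3. Let $x$ be lexicographically optimal for $\pi$, and put $q=\pi(Q)$. If some $u$ dominated $x$ in (MOP) or in $(MOP(q))$, then the first objective in the order $\pi$ in which they differ would be smaller at $u$, contrary to Definition 3. Hence $x\in\mathcal X_{Par}\cap\mathcal X^q$. □

The proof also shows where the values are found: for compact $Y_{eff}$, the single set $\mathcal X_{Par}\cap\mathcal X^q$ yields $y^N_q$ and all $y^I_i$ with $i\ne q$.

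### 3.2 Examples

Every Pareto optimal solution attaining a Nadir value lies in $Opt^{Q-1}$. The first example shows that this fails for ideal values, which is why we pass from $x$ to $x^*$.

**Example 1** *Let $f$ be the identity on*

$$\mathcal X=\{(0,0,2),\ (0,1,1),\ (0,2,0),\ (1,0,0)\}.$$

*All four solutions are Pareto optimal, and $x=(0,1,1)$ attains $y^I_1=0$. But $x$ is dominated by $(1,0,0)$ in $(MOP(1))$, by $(0,2,0)$ in $(MOP(2))$ and by $(0,0,2)$ in $(MOP(3))$. Solving $(P(x,3))$ gives $x^*=(0,0,2)$, which attains $y^I_1$ and lies in $Opt^2$.*

Without external stability both formulas can fail, even if the efficient set is finite.

**Example 2** *Let $f$ be the identity on*

$$\mathcal X=\{(0,1),(1,0)\}\cup\{(2,-t):0<t<1\}.$$

*Then $Y_{eff}=\{(0,1),(1,0)\}$, so $y^N=(1,1)$ and $y^I=(0,0)$. Since $f^2$ has no minimum on $\mathcal X$, we have $\mathcal X^1=\emptyset$, while $\mathcal X^2=\{(0,1)\}$. Neither $y^N_1$ nor $y^I_2$ is attained on $Opt^1=\{(0,1)\}$.*

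Finally, in statement 2 compactness of $Y_{eff}$ cannot be replaced by compactness of $\mathcal X_{Par}$ together with attainment of all Nadir and ideal values.

**Example 3** *Let $\mathcal X=[-1,1]\cup\{2\}$. Put $f(t)=(0,t,-t)$ for $|t|<1$, and*

$$f(-1)=(1,-2,1),\qquad f(1)=(1,1,-2),\qquad f(2)=(1,-1,-1).$$

*No solution dominates another. Hence $\mathcal X_{Par}=\mathcal X$ is compact and $Y_{eff}$ is externally stable. All components of $y^N=(1,1,1)$ and $y^I=(0,-2,-2)$ are attained. However, a solution $t$ with $|t|<1$ is dominated by the solution $2$ in $(MOP(1))$, by any $s\in(t,1)$ in $(MOP(2))$, and by any $s\in(-1,t)$ in $(MOP(3))$. Therefore $f^1=1$ on $Opt^2$, although $y^I_1=0$.*

## 4 Conclusions

For a nonempty, compact and externally stable efficient set, both formulas of Ehrgott and Tenfelde-Podehl follow from one construction: within the Pareto set, make one objective as large as possible without letting any other exceed its starting value. The resulting solution is Pareto optimal for the other objectives, and it keeps every ideal value which the starting point had in them. A solution attaining the Nadir value of the chosen objective need not be moved at all. The inclusion of the lexicographic optima follows directly from their definition and is not needed for either formula.
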